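\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\title{The Price of the Sparsity Oracle in Iterative Soft Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\maketitle

\begin{abstract}
Iterative soft thresholding can be tuned by keeping the $K$ largest coefficients at each step. The usual advice is to take $K$ as close as possible to the sparsity $k$ of the unknown vector. We show that this advice is costly. For an $n\times N$ Gaussian matrix, $k\to\infty$, $k/N\to0$ and $K/k\to1$, the algorithm has a sharp phase transition at
$n=2k\log\frac{N}{K-k+1}$,
whatever the values of the non-zero coefficients. With the true sparsity it needs $2k\log N$ measurements. With an overestimate by a vanishing fraction it needs only $2k\log(N/k)$, as many as $\ell_1$ minimization. Above the transition it converges from every sparse starting point, and we determine its linear rate. Earlier guarantees for this algorithm ask for at least order $k^2$ measurements.
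\end{abstract}

\section{Introduction}
Consider recovering a sparse vector $x_o\in\mathbb R^N$ from $n$ measurements $y=\Phi x_o$. The standard method is $\ell_1$ minimization \cite{ChDoSa98}. A much cheaper one is iterative soft thresholding (IST) \cite{DaDeDe04}, which alternates a gradient step with a shrinkage of the coefficients. Maleki \cite{Ma09} analyzed a version in which an oracle supplies the sparsity $k$, and the threshold is always the $(k+1)^{\rm th}$ largest magnitude. He proved convergence when the coherence $\mu$ of $\Phi$ satisfies $k\mu<1/4.1$. Later work relaxed this to $k\mu<1/2$ \cite{Wa15} and allowed an upper bound $K$ in place of $k$ \cite{ZeLiXu13}. In these papers the oracle is the ideal, and an overestimate is a concession to practice. We ask whether the oracle's answer is in fact the right input, and what it costs if it is not.

We first fix the notation. The matrix $\Phi$ has independent $N(0,1/n)$ entries and columns $\phi_j$, so its columns have nearly unit norm. The vector $x_o$ is deterministic, its support is $S$, and $|S|=k\ge1$. Subscripts that are sets denote restrictions. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The active set of a vector is its support. All parameters may depend on $N$, and ``w.h.p.'' means with probability tending to one as $N\to\infty$. Two known thresholds serve as benchmarks; see \cite{DoTa09,ALMT14} for the first and \cite{Wa09,Do12} for the second.

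\begin{thm}\label{known}
Let $k\to\infty$ and $k/N\to0$, and fix $\epsilon>0$. Then $\ell_1$ minimization w.h.p.\ recovers $x_o$ if $n\ge(2+\epsilon)k\log(N/k)$, and w.h.p.\ fails if $n\le(2-\epsilon)k\log(N/k)$. For the event that some Lasso solution with a positive penalty has exactly the sign pattern of $x_o$, the same holds with $\log N$ in place of $\log(N/k)$.
\end{thm}

We will see that IST moves from the second threshold to the first as $K-k$ grows. Section \ref{sec:alg} describes the algorithm and states the results. Section \ref{sec:conv} proves convergence. Section \ref{sec:fail} finds the exact rate and proves failure below the transition. Section \ref{sec:disc} compares the results with earlier work, and Section \ref{sec:concl} concludes.

\section{Iterative Thresholding Algorithms}\label{sec:alg}

\subsection{The Soft Thresholding Algorithm}
Let $\eta_\lambda(z)=\sgn(z)(|z|-\lambda)_+$ act elementwise, and let $c_\lambda(z)=z-\eta_\lambda(z)$ be clipping to $[-\lambda,\lambda]$. IST is the iteration
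\[
z^t=x^t+\Phi^T(y-\Phi x^t),\qquad x^{t+1}=\eta_{\lambda_t}(z^t).
\]
Put $E=\Phi^T\Phi-I$, $w^t=x_o-x^t$ and $e^t=Ew^t$. Then $z^t=x_o+e^t$, and
\begin{equation}\label{step}
w^{t+1}_S=c_{\lambda_t}(z^t_S)-e^t_S,\qquad w^{t+1}_{S^c}=-\eta_{\lambda_t}(e^t_{S^c}).
\end{equation}

\subsection{Thresholding Policy}
Given an integer $K\ge k$, we take $\lambda_t$ to be the $(K+1)^{\rm th}$ largest magnitude in $z^t$. The policy of \cite{Ma09} is $K=k$. A \emph{run} is a sequence $(x^t)$ produced in this way from a $K$-sparse $x^0$. All its terms are $K$-sparse. Define
\[
p=K-k+1,\qquad [e]=p^{-1/2}\max_{J\subset S^c,\,|J|=p}\|e_J\|.
\]
At least $p$ of the $K+1$ largest entries of $z^t$ lie outside $S$. Therefore
\begin{equation}\label{lam}
\lambda_t\le \big(\text{the $p^{\rm th}$ largest magnitude in }e^t_{S^c}\big)\le[e^t].
\end{equation}
The first inequality is an equality when the active set of $x^{t+1}$ contains $S$.

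\subsection{Main Results}
From now on $K\to\infty$ and $K/N\to0$. The behavior of IST is governed by
\[
\rho=\sqrt{\frac{2K}{n}\log\frac Np}.
\]

\begin{thm}\label{main1}
Suppose that $\bar\rho:=\limsup\rho<\gamma<1$. There is a constant $C$, depending only on $\bar\rho$ and $\gamma$, such that w.h.p.\ every run satisfies
\[
\|x^t-x_o\|\le C\,\frac Kp\,\gamma^t\,\|x^0-x_o\|\qquad\text{for all }t\ge0.
\]
\end{thm}

\begin{thm}\label{main2}
Suppose that $K/k\to1$ and $(K+p\log(N/p))/n\to0$. The second condition follows from the first if $\rho$ is bounded.
\begin{enumerate}
\item W.h.p., every run that never equals $x_o$ and has $\sgn(x^t_S)=\sgn(x_o)_S$ for all large $t$ satisfies
\[
\|x^{t+1}-x_o\|=(1+o(1))\,\rho\,\|x^t-x_o\|\qquad\text{for all large }t.
\]
The $o(1)$ tends to zero with $N$, uniformly in the run and in these $t$.
\item If $\liminf\rho>1$, then w.h.p.\ the run from $x^0=0$ has $\sgn(x^t_S)\ne\sgn(x_o)_S$ for infinitely many $t$. In particular $\limsup_t\|x^t-x_o\|_\infty\ge\min_{i\in S}|x_o(i)|$.
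\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Let $K/k\to1$, $n=(c+o(1))\,k\log\frac N{K-k+1}$ and $x^0=0$. If $c>2$, then w.h.p.\ IST converges to $x_o$ with asymptotic linear rate $\sqrt{2/c}+o(1)$. If $0<c<2$, then w.h.p.\ it does not converge to $x_o$.
\end{cor}

For $K=k$ the transition is at $2k\log N$. For $K=k+\lceil k/\log(N/k)\rceil$ it is at $2k\log(N/k)$. So when $k=N^\alpha$, following the oracle multiplies the number of measurements by $1/(1-\alpha)$. The loss can be unbounded. With $k\sim N/\sqrt{\log N}$ and $n\sim N/2$, the choice $K=k$ fails, while $K=2k$ converges at a rate that tends to zero.

The formula for $\rho$ has a simple heuristic reading. Once the signs are right, the error is mostly the shrinkage bias $\lambda_t\sgn(x_o)$. This creates interference of standard deviation $\lambda_t\sqrt{k/n}$ outside $S$, and the $p^{\rm th}$ largest of these values is about $\rho\lambda_t$. The difficulty is that the same matrix is used infinitely often, and that near the transition it need not be close to an isometry on $K$-sparse vectors.

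\section{Proof of Convergence for the IST Algorithm}\label{sec:conv}
We first show that shrinkage damps the false coefficients, then that few of them survive, and finally that the rest are harmless. We write
\[
L=\log\frac NK,\qquad \ell=\log\frac Np\ge L,\qquad\beta=\sqrt{\frac{2L}n},\qquad b=\beta\sqrt K\le\rho .
\]
Under the hypotheses of either theorem, $L\to\infty$ and $K/n\to0$. Every $o(1)$ is bounded by a deterministic null sequence that does not depend on the vectors or on $t$. Constants $C$ may change from line to line. They do not depend on $N$, on $x_o$, or on the auxiliary parameter $\epsilon$, unless written $C_\epsilon$.

We use four standard facts \cite{FoRa13,Ve18}, in which $G$ is an $m\times d$ standard Gaussian matrix.
\begin{itemize}
\item[(G1)] A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sigma r$ with probability at most $e^{-r^2/2}$.
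\item[(G2)] With probability at least $1-2e^{-r^2/2}$, all unit vectors $u$ satisfy $|\,\|Gu\|-\sqrt m\,|\le\sqrt d+r$.
\item[(G3)] (Chevet and Dudley.) If a finite set $U$ lies in the ball of radius $R$ about $0$ and has covering numbers $\mathcal N(\tau)$, then $\mathbb E\max_{u\in U}\|Gu\|\le C\big(R\sqrt m+\int_0^\infty\sqrt{\log\mathcal N(\tau)}\,d\tau\big)$.
\item[(G4)] A binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.
\end{itemize}
Let $\delta_M$ be the maximum of $\|E_{S\cup F,S\cup F}\|$ over $F\subset S^c$ with $|F|\le M$. Apply (G2) with $r^2=2M\log(eN/M)+2K$ and take a union bound. For any given sequence $0\le M\le4K$, this shows that w.h.p.
\begin{equation}\label{rip}
\delta_M\le C(\Delta+\Delta^2),\qquad\Delta^2=\frac{K+M\log(eN/M)}n ,
\end{equation}
where $M\log(eN/M)$ is read as $0$ when $M=0$. The first lemma shows that the policy never chooses a small threshold.

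\begin{lem}\label{lower}
If $K/n\to0$, then w.h.p.\ every run satisfies $\lambda_t\ge(1-o(1))\beta\|\Phi w^t\|$ for all $t$.
\end{lem}
\begin{proof}
Fix $\epsilon\in(0,1/2)$. For a set $T$ of size $2K$, let the columns of $Q$ be an orthonormal basis of the range of $\Phi_T$. Given $\Phi_T$, the matrix $\Gamma=\sqrt n\,\Phi_{T^c}^TQ$ is standard Gaussian. By (G2) and a union bound over $e^{CKL}$ choices, w.h.p.\ any $K+1$ rows of any such $\Gamma$ form a matrix of norm at most $C\sqrt{KL}$.

Take an $\epsilon$-net of the unit sphere of $\mathbb R^{2K}$ with at most $(3/\epsilon)^{2K}$ points. For $u$ in the net, the number of entries of $\Gamma u$ with magnitude above $(1-\epsilon)\sqrt{2L}$ is binomial. Its mean is at least $Ke^{\epsilon L}$ for large $N$. By (G4), w.h.p.\ this number is at least $2K+1$ for all $T$ and all such $u$. If $\|u'-u\|\le\epsilon$, at most $K$ entries of $\Gamma(u'-u)$ exceed $C\epsilon\sqrt L$ in magnitude. Hence, for every unit $u'$, at least $K+1$ entries of $\Gamma u'$ have magnitude at least $(1-C\epsilon)\sqrt{2L}$.

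Now choose $T$ to contain $S$ and the active set of $x^t$. For $j\notin T$ we have $z^t(j)=\langle\phi_j,\Phi w^t\rangle$, so $\lambda_t\ge(1-C\epsilon)\beta\|\Phi w^t\|$. Let $\epsilon\to0$ slowly.
\end{proof}

For the rest of this section we assume the hypothesis of Theorem \ref{main1}. Then $b\le1$ for large $N$, and \eqref{rip} gives $\delta_0=o(1)$ and $\delta_{4K}\le C$. The next lemma splits the interference into two terms. The first is exactly what soft thresholding removes.

\begin{lem}\label{cancel}
W.h.p., for every $w$ with $w_{S^c}$ $K$-sparse, and every $K$-sparse unit vector $h$ supported outside $S$,
\[
|\langle h,Ew\rangle|\le\beta\|h\|_1\|\Phi w\|+b\|w_{S^c}\|+o(1)\|w\|.
\]
\end{lem}
\begin{proof}
Fix $\epsilon\in(0,1)$ and let $m=\lceil\epsilon K\rceil$. A \emph{frame} is a matrix $X=[X_0,X_1,\dots,X_d]$ with orthonormal columns and $d\le2\lceil1/\epsilon\rceil$, of the following form. The block $X_0$ is one column supported on $S$. Each other $X_i$ has one or two columns supported on a set $B_i\subset S^c$. The sets $B_i$ are disjoint and have at most $m$ elements.

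We claim that w.h.p.\ every frame admits a decomposition $\Phi X=U+Z$ with $U^TU=I$ and
\begin{equation}\label{prefix}
\|[Z_0,\dots,Z_j]\|_F\le\beta\sqrt{jm}+o(1),\qquad0\le j\le d.
\end{equation}
For a fixed frame, $\Phi X$ has independent $N(0,1/n)$ entries. The Gram--Schmidt process gives $\Phi X=U\Theta$ with $\Theta$ upper triangular, and we set $Z=U(\Theta-I)$. Then $[Z_0,\dots,Z_j]$ depends only on $\Phi[X_0,\dots,X_j]$. The entries of $\sqrt n(\Theta-I)$ are independent. They are standard normal above the diagonal, and the $i^{\rm th}$ diagonal entry is distributed as $\chi_{n-i+1}-\sqrt n$. So $\sqrt n\|[Z_0,\dots,Z_j]\|_F$ is distributed as a $1$-Lipschitz function of a standard Gaussian vector, with mean at most $C_\epsilon$.

For each possible support, take a $(1/L)$-net of the possible blocks in the Frobenius norm. The number of frames $[X_0,\dots,X_j]$ made of net points is at most
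\[
(CL)^k\big[(eN/m)^m(CL)^{2m}\big]^j\le\exp(jmL+C_\epsilon K\log L).
\]
Since $K\log L/n\to0$, (G1) and a union bound give \eqref{prefix} for all of them. For a general frame $X$, use the matrix $U$ of a nearest net frame $X'$. This adds $\Phi(X-X')$ to $Z$, and that term has Frobenius norm at most $C_\epsilon/L$. The claim follows.

Let $F$ be the support of $w_{S^c}$, and let $F'$ be the part of the support of $h$ outside $F$. Sort each of these two sets by decreasing $|h(j)|$, and cut it into consecutive blocks of size $m$, the last possibly shorter. For consecutive blocks $B,B'$ of one set, $\sqrt m\|h_{B'}\|\le\|h_B\|_1$. Together with Cauchy--Schwarz this gives
\begin{equation}\label{shell}
\sqrt m\sum_i\|h_{B_i}\|\le\|h\|_1+2\sqrt m,\qquad\sqrt m\sum_i\|w_{B_i}\|\le\sqrt{K+m}\,\|w_{S^c}\|.
\end{equation}
Number all the blocks so that the weights $\omega_i=\|h_{B_i}\|\|\Phi w\|+\|w_{B_i}\|$ are non-increasing. Choose a frame on these blocks with $h=X\hat h$ and $w=X\hat w$. Because $\langle U\hat h,U\hat w\rangle=\langle h,w\rangle$,
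\[
|\langle h,Ew\rangle|=|\langle Z\hat h,\Phi w\rangle+\langle U\hat h,Z\hat w\rangle|\le\|Z_0\|\|w_S\|+\sum_{i\ge1}\|Z_i\|\,\omega_i .
\]
By \eqref{prefix}, $\|Z_0\|=o(1)$ and $\sum_{i=1}^j\|Z_i\|\le j\beta\sqrt m+o(1)$. Summation by parts bounds the last sum by $\beta\sqrt m\sum_i\omega_i+o(1)\omega_1$. Now use \eqref{shell}, $\|\Phi w\|\le C\|w\|$ and $\beta\sqrt m\le\sqrt{2\epsilon}$. We obtain the stated inequality with the extra term $C\sqrt\epsilon\|w\|$. Let $\epsilon\to0$ slowly.
\end{proof}

Write $u^t=w^t_S$ and $v^t=w^t_{S^c}$. For a fixed $\epsilon\in(0,1/100)$, put $q=\lceil\epsilon K\rceil$, and let $\theta_t$ be the $q^{\rm th}$ largest magnitude in $e^t_{S^c}$.

\begin{lem}\label{onestep}
W.h.p.\ every run satisfies, for all $t$,
\begin{align}
\|v^{t+1}\|&\le b\|v^t\|+o(1)\|w^t\|,\label{o1}\\
\|u^{t+1}\|&\le\sqrt k\,\lambda_t+\|e^t_S\|,\qquad\|e^t_S\|\le o(1)\|u^t\|+C\|v^t\|,\label{o2}\\
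\sqrt K\,\theta_t&\le(b+o(1))\|u^t\|+C_\epsilon\|v^t\|.\label{o3}
\end{align}
\end{lem}
\begin{proof}
If $v^{t+1}\ne0$, let $h=-v^{t+1}/\|v^{t+1}\|$. By \eqref{step} and Lemma \ref{cancel},
\[
\|v^{t+1}\|=\langle h,e^t\rangle-\lambda_t\|h\|_1\le(\beta\|\Phi w^t\|-\lambda_t)\|h\|_1+b\|v^t\|+o(1)\|w^t\|.
\]
By Lemma \ref{lower} and $\beta\|h\|_1\le b\le1$, the first term is at most $o(1)\|w^t\|$. This proves \eqref{o1}. The bounds \eqref{o2} follow from \eqref{step} and \eqref{rip}.

For \eqref{o3}, condition on $\Phi_S$ and apply (G2) with $r^2=2q\log(eN/q)+2K$. W.h.p.\ every $J\subset S^c$ of size $q$ satisfies
\[
\|\Phi_J^T\Phi_S\|\le\|\Phi_S\|\,(\sqrt q+\sqrt k+r)/\sqrt n=\beta\sqrt q+o(1).
\]
Taking for $J$ the $q$ largest entries of $e^t_{S^c}$ gives $\sqrt q\,\theta_t\le(\beta\sqrt q+o(1))\|u^t\|+C\|v^t\|$.
\end{proof}

\begin{lem}\label{phase1}
There is a constant $A\ge1$, depending on $\epsilon,\bar\rho,\gamma$, such that w.h.p.\ the following holds for every run, with $V_t=\max(\|u^t\|,A\|v^t\|)$.
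\begin{enumerate}
\item If $p\ge q$, then $V_{t+1}\le\gamma V_t$ for all $t$.
\item If $p<q$, there is a finite $t_0\ge0$ such that $V_{t+1}\le\gamma V_t$ for $t<t_0$, and $x^t$ has at most $4q$ non-zero entries outside $S$ for $t>t_0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\kappa=(\gamma-\bar\rho)/5$ and $\sigma_t=\|e^t_S\|/\sqrt q$. By Lemma \ref{onestep} we can choose $A$ so that, for large $N$,
\[
A\|v^{t+1}\|\le\gamma V_t,\qquad\sqrt K\theta_t\le(\bar\rho+\kappa)V_t,\qquad\sqrt K\sigma_t+\|e^t_S\|\le\kappa V_t .
\]
If $p\ge q$, then $\lambda_t\le\theta_t$ by \eqref{lam}, and the first statement follows from \eqref{o2}.

Let $p<q$, so that $k\ge2q$. Let $a>0$ be the $(2q)^{\rm th}$ smallest of the numbers $|x_o(i)|$, $i\in S$. Fewer than $q$ indices in $S$ have $|e^t(i)|>\sigma_t$. So at least $q$ indices in $S$ have $|z^t(i)|\le a+\sigma_t$. Also, fewer than $q$ indices outside $S$ have $|z^t(i)|>\theta_t$. It follows that $\lambda_t\le\max(\theta_t,a+\sigma_t)$. By \eqref{o2},
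\[
V_{t+1}\le\max(\gamma V_t,\sqrt Ka+\kappa V_t)\le\gamma\max(V_t,V_*),\qquad V_*:=\frac{\sqrt Ka}{\gamma-\kappa}.
\]
Let $t_0$ be the first time with $V_t\le V_*$. It is finite, and $V_t\le V_*$ for all $t\ge t_0$. For such $t$ we have $\sqrt K(\theta_t+\sigma_t)\le(\bar\rho+2\kappa)V_*<\sqrt Ka$.

If $\lambda_t\ge\theta_t$, then $x^{t+1}$ has fewer than $q$ non-zero entries outside $S$. Otherwise $\lambda_t<a-\sigma_t$, and every $i\in S$ with $|x_o(i)|\ge a$ and $|e^t(i)|\le\sigma_t$ is active in $x^{t+1}$. There are at least $k-3q$ such indices. At most $K-k+3q\le4q$ places remain for the others.
\end{proof}

When $p<q$, the threshold depends on a few extreme entries of $e^t$, and a bound that is uniform over all errors $w^t$ is too weak. We instead compare the run with sequences that do not involve a given set of $p$ columns.

\begin{lem}\label{phase2}
If $\epsilon$ is small enough in terms of $\bar\rho$ and $\gamma$, and $p<q$, then w.h.p.\ the following holds. Every run whose terms all have at most $M=4q$ non-zero entries outside $S$ satisfies $\|w^t\|\le C\sqrt{K/p}\,\gamma^t\|w^0\|$ for all $t$.
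\end{lem}
\begin{proof}
By \eqref{rip}, w.h.p.\ $\delta_{4M}\le\delta:=C\sqrt\epsilon$. We take $\epsilon$ small enough that $\delta\le\gamma/2$. Note that $p\le4\epsilon k$ and $M\le k$.

Fix $J\subset S^c$ with $|J|=p$. For vectors indexed by $J^c$, define
\[
f_{\alpha,\nu}(e)=\alpha x_o-\eta_\nu(\alpha x_o+e),\qquad\|\xi\|_*=\max_{|F|\le2M}\|\xi_{S\cup F}\|.
\]
Each coordinate of $f_{\alpha,\nu}(e)$ is $1$-Lipschitz in $\nu$ and in the same coordinate of $e$. A \emph{chain} is a finite sequence $\psi^0=0,\psi^1,\psi^2,\dots$ of vectors indexed by $J^c$, each with at most $M$ non-zero entries outside $S$, such that
\[
\psi^{i+1}=\gamma^{-1}f_{\alpha_i,\nu_i}(E_{J^cJ^c}\psi^i+\xi^i)
\]
for some $\alpha_i>0$, $\nu_i\in[0,1]$ and $\|\xi^i\|_*\le\sqrt p$. Let $W_J$ be the set of all endpoints of chains. It depends only on $\Phi_{J^c}$. In Steps 1 and 2 we use the bound $\delta_{4M}\le\delta$ only for columns in $J^c$.

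\emph{Step 1: $W_J$ is bounded.} Since $\|f_{\alpha,\nu}(0)\|\le\sqrt k$, we have $\gamma\|\psi^{i+1}\|\le\sqrt k+\delta\|\psi^i\|+\sqrt p$. Hence every term of every chain has norm at most
\[
R=\frac{\sqrt k+\sqrt p}{\gamma-\delta}.
\]
Also, every argument $e=E_{J^cJ^c}\psi^i+\xi^i$ satisfies $\|e_S\|\le\delta R+\sqrt p\le3\sqrt k$.

\emph{Step 2: $W_J$ has small entropy.} Let $\tau\in(0,1]$ and $\bar x(\alpha)=c_{1+1/\tau}(\alpha x_o)$. On $S$ we have $f_{\alpha,\nu}(e)=c_\nu(\alpha x_o+e)-e$, and outside $S$ there is no dependence on $\alpha$. Replacing $\alpha x_o$ by $\bar x(\alpha)$ changes coordinate $j$ only if $|e(j)|>1/\tau$, and then by at most $2\le2\tau|e(j)|$. The total change is thus at most $6\tau\sqrt k$.

Each coordinate of $\bar x(\alpha)$ keeps its sign, and its magnitude is non-decreasing in $\alpha$ and at most $2/\tau$. Therefore
\[
\|\bar x(\alpha)-\bar x(\alpha')\|^2\le(2/\tau)\,\big|\,\|\bar x(\alpha)\|_1-\|\bar x(\alpha')\|_1\big|.
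\]
Sort the pairs $(\alpha,\nu)$ into $C\tau^{-5}$ cells, by the value of $\|\bar x(\alpha)\|_1$ to precision $\tau^3k$ and the value of $\nu$ to precision $\tau$. Suppose two chains use the same cell at some step, going from $\psi$ to $\psi^+$ and from $\tilde\psi$ to $\tilde\psi^+$. Restrict to the union of $S$ and the supports of $\psi^+$ and $\tilde\psi^+$, which has at most $3k$ elements. The preceding bounds give
\[
\|\psi^+-\tilde\psi^+\|\le\gamma^{-1}\big(\delta\|\psi-\tilde\psi\|+2\sqrt p+C\tau\sqrt k\big)\le\tfrac12\|\psi-\tilde\psi\|+C(\tau\sqrt k+\sqrt p).
\]
Any chain can be lengthened by initial steps with $\nu=0$ and $\xi=0$. Classify chains by the cells of their last $\lceil\log_2(2/\tau)\rceil$ steps. This covers $W_J$ by at most $\exp(C\log^2(2/\tau))$ classes of diameter $C(\tau\sqrt k+\sqrt p)$.

Form $W'_J\subset W_J$ by picking one point from each non-empty class at $\tau_0=\sqrt{p/k}$. Every point of $W_J$ is within $C\sqrt p$ of $W'_J$. Moreover, for every $\tau\in(0,1]$, the set $W'_J$ is covered by $\exp(C\log^2(2/\tau))$ sets of diameter $C\tau\sqrt k$. For $\tau<\tau_0$ this holds by its cardinality. The map $\Phi_{J^c}$ stretches norms and distances on $W_J$ by at most $\sqrt{1+\delta}$. So the integral in (G3) for the set $\Phi_{J^c}W'_J$ is at most $C\sqrt k$.

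\emph{Step 3: $W_J$ interferes little with $J$.} Condition on $\Phi_{J^c}$. By (G3) and (G1), outside an event of probability $e^{-r^2/2}$,
\[
\max_{\psi\in W'_J}\|\Phi_J^T\Phi_{J^c}\psi\|\le n^{-1/2}\big(C\sqrt{pk}+\sqrt{1+\delta}\,Rr\big).
\]
Take $r^2=2p(\ell+1+\sqrt\ell)$, which allows a union bound over the at most $e^{p(\ell+1)}$ sets $J$. Passing from $W'_J$ to $W_J$ costs at most $C\delta\sqrt p$, because $\delta_{4M}\le\delta$. So w.h.p., for all $J$ and all $\psi\in W_J$,
\begin{equation}\label{decouple}
\|\Phi_J^T\Phi_{J^c}\psi\|\le\sqrt p\,\big(\bar\rho/\gamma+C\sqrt\epsilon+o(1)\big)\le\sqrt p\,(1-\delta/\gamma),
\end{equation}
provided that $\epsilon$ is small enough. (The failure of \eqref{decouple} is a countable union of semialgebraic events, so Fubini's theorem applies however $W'_J$ is picked.)

\emph{Step 4: the run is a chain.} If $w^0=0$, the run is constant. Otherwise put $\Lambda_t=\gamma^t\|w^0\|/\sqrt p$. We prove by induction that $[e^t]\le\Lambda_t$. Assume this at all times before $t$, and fix $J$. By \eqref{lam}, $\lambda_i\le\Lambda_i$ for $i<t$. By \eqref{step} and the choice of $\Lambda_0$, we have $\|w^i_J\|\le\sqrt p\,\Lambda_i/\gamma$ for $i\le t$. It follows that
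\[
0,\quad w^0_{J^c}/\Lambda_0,\quad\dots,\quad w^t_{J^c}/\Lambda_t
\]
is a chain. Its first step uses $\nu=0$ and $\xi=-\gamma w^0_{J^c}/\Lambda_0$. Its later steps use $\alpha=1/\Lambda_i$, $\nu=\lambda_i/\Lambda_i$ and $\xi=E_{J^cJ}w^i_J/\Lambda_i$, for which $\|\xi\|_*\le\delta\sqrt p/\gamma\le\sqrt p$. By \eqref{decouple},
\[
\|e^t_J\|\le\|\Phi_J^T\Phi_{J^c}w^t_{J^c}\|+\|E_{JJ}w^t_J\|\le\sqrt p\,\Lambda_t .
\]
This closes the induction. Step 1 now gives $\|w^t\|\le(R+\sqrt p/\gamma)\Lambda_t$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Fix $\epsilon$ as in Lemma \ref{phase2}, and then $A$ as in Lemma \ref{phase1}. We have $\|w^t\|\le2V_t$ and $V_0\le A\|w^0\|$. For those $N$ with $p\ge q$, Lemma \ref{phase1} finishes the proof. For those with $p<q$, it gives $\|w^t\|\le2A\gamma^t\|w^0\|$ for $t\le t_0$. By \eqref{step}, \eqref{lam} and $\delta_{4K}\le C$, the next step satisfies $\|w^{t_0+1}\|\le C\sqrt{K/p}\,\|w^{t_0}\|$. Lemma \ref{phase2} then applies to the run started at $x^{t_0+1}$. Multiplying the three bounds proves the theorem.
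\end{proof}

\section{Proof of the Rate and of Failure Below the Transition}\label{sec:fail}
In this section we assume the hypotheses of Theorem \ref{main2}, so $p/K\to0$. By \eqref{rip}, w.h.p.\ $\delta_{2p}\le\delta:=C\sqrt{(K+p\ell)/n}$, and $\delta\to0$. Since $\ell=L+\log(K/p)$, we also have
\begin{equation}\label{small}
\frac{\delta^2}{b^2}\le C\Big(\frac1L+\frac pK\Big(1+\log\frac Kp\Big)\Big)\to0 .
\end{equation}
Let $s=\sgn(x_o)$ and $H=-E_{SS}$. We identify vectors indexed by $S$ or by $S^c$ with their extensions by zero, and put $g^j=E_{S^cS}H^js$ for $j\ge0$.

\begin{lem}\label{krylov}
W.h.p., $[g^0]\le(1+o(1))\rho$, at least $2p$ entries of $g^0$ have magnitude at least $(1-o(1))\rho$, and $[g^j]\le C\rho\sqrt j\,\delta^j$ for all $j\ge1$.
\end{lem}
\begin{proof}
Condition on $\Phi_S$ with $\|H\|\le\delta$. The entries of $g^j$ are independent centered Gaussians with variance $\sigma_j^2=\|\Phi_SH^js\|^2/n$. Here $\sigma_0^2=(1+o(1))K/n$ and $\sigma_j^2\le2\delta^{2j}K/n$. Apply (G1) with $r_j^2=2p(\ell+1+(j+1)\sqrt\ell)$, and take a union bound over all $j$ and all sets of size $p$. W.h.p.\ $[g^j]\le\sigma_j(1+r_j/\sqrt p)$ for every $j$, which gives both upper bounds.

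For fixed $\epsilon\in(0,1/2)$, the number of entries of $g^0$ with magnitude above $(1-\epsilon)\sigma_0\sqrt{2\ell}$ is binomial, with mean at least $pe^{\epsilon\ell}$ for large $N$. The lower bound follows from (G4).
\end{proof}

Call a run \emph{settled} if $x^t\ne x_o$ and $\sgn(x^t_S)=s$ for all $t\ge0$. Each term of a settled run has fewer than $p$ non-zero entries outside $S$. Its threshold $\lambda_t$ is the $p^{\rm th}$ largest magnitude in $e^t_{S^c}$, and $w^{t+1}_S=\lambda_ts-e^t_S$.

\begin{lem}\label{bias}
W.h.p.\ every settled run satisfies $\|w^{t+1}-\lambda_ts\|\le o(1)\sqrt k\,\lambda_t$ and $\lambda_{t+1}\ge(b/2)\lambda_t>0$ for all $t$.
\end{lem}
\begin{proof}
By \eqref{step}, $\|w^{t+1}-\lambda_ts\|\le\delta\|w^t\|$. By Lemma \ref{lower}, $\sqrt k\,\lambda_t\ge(1-o(1))b\|w^t\|>0$. The first claim follows from \eqref{small}. It implies $\|w^{t+1}\|=(1+o(1))\sqrt k\,\lambda_t$, and Lemma \ref{lower} at time $t+1$ gives the second.
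\end{proof}

\begin{lem}\label{rate}
W.h.p.\ every settled run satisfies $\lambda_{t+1}=(1+o(1))\rho\lambda_t$ for all large $t$.
\end{lem}
\begin{proof}
Define $\hat w^0=0$ and $\hat w^{t+1}=\lambda_ts+H\hat w^t$. Then $(E\hat w^{t+1})_{S^c}=\sum_{j=0}^t\lambda_{t-j}g^j$. By Lemmas \ref{krylov} and \ref{bias} and by \eqref{small},
\begin{equation}\label{lead}
[E\hat w^{t+1}-\lambda_tg^0]\le C\rho\lambda_t\sum_{j\ge1}\sqrt j\,(2\delta/b)^j=o(1)\rho\lambda_t .
\end{equation}
In particular $[E\hat w^{t+1}]\le2\rho\lambda_t$.

The remainder $d^t=w^t-\hat w^t$ has fewer than $p$ non-zero entries outside $S$, so $\sqrt p\,[Ed^t]\le\delta\|d^t\|$. It satisfies $d^{t+1}_S=-(Ed^t)_S$, and $\|d^{t+1}_{S^c}\|\le\sqrt p\,[e^t]$ by \eqref{step}. Hence, for $t\ge1$,
\[
\|d^{t+1}\|\le2\delta\|d^t\|+2\sqrt p\,\rho\lambda_{t-1}.
\]
The ratios $D_t=\delta\|d^{t+1}\|/(\sqrt p\,\rho\lambda_t)$ therefore obey $D_t\le(4\delta/b)(D_{t-1}+1)$. By \eqref{small}, $D_t\le8\delta/b=o(1)$ for all large $t$. Combining this with \eqref{lead} gives
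\[
[e^{t+1}-\lambda_tg^0]\le o(1)\rho\lambda_t .
\]
Now \eqref{lam} and Lemma \ref{krylov} yield $\lambda_{t+1}\le(1+o(1))\rho\lambda_t$. For the other direction, fewer than $p$ entries of $e^{t+1}_{S^c}-\lambda_tg^0$ exceed $[e^{t+1}-\lambda_tg^0]$ in magnitude. Lemma \ref{krylov} then leaves at least $p$ entries of $e^{t+1}_{S^c}$ of magnitude at least $(1-o(1))\rho\lambda_t$.
\end{proof}

It remains to exclude that the algorithm lands exactly on the solution.

\begin{lem}\label{nohit}
Almost surely, the run from $x^0=0$ never equals $x_o$.
\end{lem}
\begin{proof}
Fix $t$. For each step before $t$, fix the active set, the signs of $z$, and an index at which the threshold is attained. With these choices each thresholding is a linear map, so $x^t=P(\Phi)$ for a polynomial map $P$. Since $x^0=0$, we have $P(0)=0\ne x_o$. Hence $\{\Phi:P(\Phi)=x_o\}$ has Lebesgue measure zero. There are countably many choices in all.
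\end{proof}

\begin{proof}[Proof of Theorem \ref{main2} and Corollary \ref{cor}]
A run as in the first statement is settled after a shift of time. Lemma \ref{bias} gives $\|w^{t+1}\|=(1+o(1))\sqrt k\,\lambda_t$, and Lemma \ref{rate} gives the ratio.

Now let $\liminf\rho>1$, and suppose that the run from $0$ has the right signs on $S$ for all large $t$. By Lemma \ref{nohit} it is eventually settled, so $\lambda_t\to\infty$ by Lemma \ref{rate}. Lemma \ref{bias} then shows that
\[
\langle s,x^{t+1}\rangle\le\|x_o\|_1-(1-o(1))k\lambda_t\to-\infty .
\]
This contradicts $\sgn(x^{t+1}_S)=s$, and proves the second statement.

In the corollary, $\rho\to\sqrt{2/c}$. If $c>2$, Theorem \ref{main1} gives convergence. The signs on $S$ are then eventually right, and Lemma \ref{nohit} and the first statement give the rate. If $c<2$, the second statement applies.
\end{proof}

\section{Discussion and Comparison With Other Work}\label{sec:disc}
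The closest results are those on the same algorithm. Maleki \cite{Ma09} treats $K=k$ under $k\mu<1/4.1$. Zeng, Lin and Xu \cite{ZeLiXu13} allow $K\ge k$ under $K\mu<1/4$. Wang et al.\ \cite{Wa15} treat $K=k$ when $k\mu<1/2$, or when the restricted isometry constant of order $3k+1$ is below $(2k+2)^{-1/2}$. These conditions cover all $k$-sparse vectors at once, whereas we fix the vector before drawing the matrix. For Gaussian matrices they all need $n$ of order at least $k^2$. Both \cite{ZeLiXu13} and \cite{Wa15} recommend taking $K$ as close to $k$ as possible. We are not aware of an earlier guarantee for this policy that is nearly linear in $k$, or of an earlier proof of its phase transition. Liu and Barber \cite{LiBa18} study thresholding at a fixed sparsity level under restricted convexity assumptions. Feng and Selesnick \cite{FeSe25} analyze the local behavior of IST when the threshold is set from the median.

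The two ends of our formula are the thresholds of Theorem \ref{known}. The value $2k\log N$ is where the condition of Fuchs \cite{Fu04} for exact support recovery begins to hold \cite{Wa09,Do12}. The role of $\sqrt{2\log(N/k)}$ as a critical level for the Lasso penalty is also known \cite{Be18}. Those results concern minimizers of convex programs. They do not decide whether an iteration with unit step and a data dependent threshold converges, since $\|\Phi\|^2$ is of order $N/n$ and the usual descent argument \cite{DaDeDe04} is unavailable.

Other first order methods have been compared with the $\ell_1$ transition. Oymak, Recht and Soltanolkotabi \cite{OyReSo15} analyze projected gradient descent on the $\ell_1$ ball of radius $\|x_o\|_1$. They obtain a dimension free rate with about $6.85$ times the minimal number of measurements for the unit step, and $4$ times for a tuned step. At the transition itself they use a much smaller step and obtain a slower rate. Approximate message passing \cite{DoMaMo09,BaMo11} reaches the $\ell_1$ transition by adding a correction term to IST. Takeuchi \cite{Ta24} extends its state evolution to sublinear sparsity, for a fixed number of iterations and random coefficients. For proportional sparsity, simulations place IST well below $\ell_1$ minimization \cite{MaDo09}. Corollary \ref{cor} shows that, to first order, this gap disappears when $k/N\to0$ and $K$ is slightly larger than $k$. The correction term is then not needed, even over an infinite number of iterations.

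Some of our tools are borrowed. The sorting into blocks in \eqref{shell} is the usual device of \cite{CaRoTa06}. Lemma \ref{phase2} is a form of the leave-one-out method for iterative algorithms; see \cite{MaWaChCh20}. Here it is combined with an entropy bound over all threshold histories. Lemma \ref{cancel} and its use against the threshold appear to be new.

The results have limits. They concern noiseless Gaussian measurements, and the error terms decay slowly, so they do not predict the transition accurately at moderate sizes. When $K/k$ stays away from one, we prove only that $n\ge(2+\epsilon)K\log(N/p)$ is sufficient, and we do not claim that it is necessary.

\section{Conclusion}\label{sec:concl}
We found the phase transition and the linear rate of IST with the $K$ largest element policy, for Gaussian matrices, sublinear sparsity and $K/k\to1$. In this range the true sparsity is, to first order, the most expensive value of $K$. It forces the threshold above the single largest interference term and costs $2k\log N$ measurements. A vanishing fraction of spare places in the active set lowers the cost to that of $\ell_1$ minimization.

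\end{document}
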